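\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\Large\bf Heavy traffic limits of networks with blocking after service\\ and their dependence on more than moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a generalized Jackson network in which some stations have finite buffers. A customer routed to a full station blocks the server it has just used, and an exogenous customer who finds a full station is lost. We assume that the finite stations contain no routing cycle, that all stations are in heavy traffic with uniformly integrable second moments and a nondegenerate covariance, and that the limiting time distributions are atomless and spread out wherever several streams merge into a finite buffer. We prove that the diffusion scaled queue lengths converge to a semimartingale reflecting Brownian motion in a box. When all buffers are finite, we also obtain the limit of the stationary distributions, and the idle, blocking and loss probabilities to first order. The reflection vector at a full buffer is determined by a critically loaded auxiliary queue, and we compute it for Poisson streams. In contrast to the infinite buffer case, the limit is not determined by moments: in a two-station network, two service time distributions with all moments equal can give different limits. In a lattice version of this network, the limit depends on the order in which simultaneous events are executed.
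\end{abstract}

\noindent{\bf Keywords:} finite buffer, blocking after service, generalized Jackson network, heavy traffic, reflecting Brownian motion, Palm distribution, simultaneous events

\section{Introduction}
\label{sec:introduction}

We consider an open network of single server stations with renewal arrivals, i.i.d.\ service times and Markov routing, called a generalized Jackson network. If its buffers are infinite, then its heavy traffic limit is a semimartingale reflecting Brownian motion, SRBM for short, which depends only on the routing probabilities and the first two moments \cite{Reim1984}. The limit of its stationary distributions can be derived from a stationary equation, called a basic adjoint relationship, BAR for short \cite{BravDaiMiya2017}. Miyazawa \cite{Miya2023} studies the Palm distributions behind this approach and shows how to handle simultaneous events. He also treats a single queue with a finite buffer, and obtains its loss probability to first order. In that queue, the full buffer contributes one unknown Palm term to the BAR, and flow balance serves to determine it.

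The situation is different in a network. Under blocking after service, also called manufacturing blocking, a server continues to work until it completes a customer whose destination is full. If several streams merge into one buffer, then they are stopped for different lengths of time. Each stream contributes its own boundary term and pushes the queue length vector in its own direction, while flow balance at the buffer involves only the sum of these terms. This raises two questions. (Q1) Do these terms become proportional in heavy traffic, so that the network has an SRBM limit? (Q2) If so, is this limit determined by moments and unaffected by the order of simultaneous events, as it is for infinite buffers?

We answer (Q1) affirmatively under the conditions (2.a)--(2.e) below. Besides the usual heavy traffic, second moment and nondegeneracy conditions, they require two things. The finite stations contain no routing cycle, which excludes deadlock, and the limiting distributions at the merges are atomless and spread out. Random routing, merges, splits and feedback through infinite buffers are all allowed. Theorem~\ref{thr:share} identifies the proportions through an auxiliary merge queue, and Theorem~\ref{thr:process} gives the process limit. When all buffers are finite, Theorem~\ref{thr:stationary} gives the limits of the stationary distributions and of each boundary term. This extends the finite queue theorem of \cite{Miya2023} to networks.

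The answer to (Q2) is negative. For Poisson streams we compute the proportions explicitly (Theorem~\ref{thr:Poisson}). They involve the Laplace transform of the service time at the full station. As a result, even the whole moment sequence does not determine the limiting stationary distribution of a two-station network (Theorem~\ref{thr:moments}). For lattice distributions, a change in the order of two simultaneous events can change the limit (Theorem~\ref{thr:ties}).

The closest earlier work is that of Dai and Dai \cite{DaiDai1999} and Bardhan \cite{Bard1996}. In \cite{DaiDai1999}, an SRBM limit in a box is proved for deterministic feedforward routing when a server stops as soon as its downstream buffer is full. All the servers feeding that buffer then stop together, so (Q1) does not arise. The paper \cite{Bard1996} presents reflecting Brownian limits in a rectangle for loss networks and for manufacturing blocking. We know it only through its abstract, which does not specify the reflection directions, and we use nothing from it. By Theorem~\ref{thr:moments}, no formula for these directions in terms of routing probabilities and moments can hold for the present model. Our proof follows the scheme of \cite{DaiDai1999,Will1998}, in which tightness comes from an oscillation inequality and the limit is identified by the uniqueness theorem of \cite{DaiWill1995}. The main new step is the averaging at a full buffer.

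The paper has four sections. Section~\ref{sec:modeling} introduces the network, the merge queue and the reflecting processes, and proves lemmas about them. Section~\ref{sec:main} answers (Q1). Section~\ref{sec:application} applies the results to specific models and answers (Q2).

\section{Modeling assumptions and preliminary results}
\label{sec:modeling}

We first describe the network. We then introduce two frameworks, one for the behavior near a single full buffer and one for the limiting process.

\subsection{Network with blocking}
\label{sec:network}

The networks are indexed by $r \in (0,1]$, which tends to $0$ along a sequence. We often omit this index from processes. Let $J=\{1,\ldots,d\}$ be the set of stations. Each has one server, working in the order of arrival. The stations in $K_e \subset J$ have exogenous arrivals. After service at $i$, a customer is routed to $j$ with probability $p_{ij}$, and leaves with the remaining probability. The matrix $P=(p_{ij})$ does not depend on $r$. Inter-arrival times, service times and destinations form independent i.i.d.\ sequences. Generic inter-arrival and service times are denoted by $T^{(r)}_{e,j}$ and $T^{(r)}_{s,i}$. They are strictly positive, with means $1/\lambda^{(r)}_j$ and $1/\mu^{(r)}_i$. We put $\lambda^{(r)}_j=0$ for $j \notin K_e$.

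A station $j$ in a given set $J_f \subset J$ holds at most $\ell^{(r)}_j$ customers, including the one at its server. The other stations have infinite buffers. The following rules are used for all $r$.
\begin{itemize}
\item[(B1)] An exogenous customer who arrives at a full station is lost.
\item[(B2)] A customer who completes service at $i$ and whose destination $j$ is full stays at server $i$. This server stops, and is appended to the blocking list of $j$.
\item[(B3)] When a customer leaves $j$ and the list of $j$ is not empty, one server in the list is released, and its customer moves to $j$ at once. This move may cause a further release upstream. The released server is a fixed function of the list, for example its first member.
\item[(B4)] Simultaneous arrivals and service completions are executed one at a time in a fixed order, each together with the releases it causes.
\end{itemize}
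Rule (B4) is the scheme of intermediate states in \cite{Miya2023}. A service time and a destination are drawn when the service starts, and an inter-arrival time is drawn at the preceding arrival. Thus, at each stage, the unused samples are i.i.d.\ and independent of the past. Let $L(t)$ be the vector of the numbers of customers at the stations. Let $R(t)$ be the vector of remaining times, with entry $0$ for an idle or blocked server, and let $\|R(t)\|$ be its largest entry. Together with the lists and current destinations, $(L,R)$ is a Markov process. All paths are right continuous.

Let $e_j$ be the unit vectors of $\R^d$, and put $p_i=\sum_j p_{ij}e_j$ and $v_i=e_i-p_i$. For $j \in J_f$, the set $A_j$ of its \emph{sources} consists of the stations $i$ with $p_{ij}>0$, and of the symbol $0$ if $j \in K_e$. We call $j \in J_f$ a \emph{merge station} if $|A_j| \ge 2$. A distribution is spread out if one of its convolution powers has a nonzero absolutely continuous part. We assume the following.
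\begin{itemize}
\item[(2.a)] $P$ has spectral radius less than $1$. The graph on $J_f$ with the edges $i \to j$ for $p_{ij}>0$ has no directed cycle, and in particular no loop.
\item[(2.b)] $T^{(r)}_{e,j}$ and $T^{(r)}_{s,i}$ converge in law to strictly positive variables $T_{e,j}$ and $T_{s,i}$, and their squares are uniformly integrable. The limits have means $1/\lambda_j$, $1/\mu_i$ and variances $\sigma_{e,j}^2$, $\sigma_{s,i}^2$.
\item[(2.c)] $\theta^{(r)} \equiv r^{-1}\big(\sum_j \lambda^{(r)}_j e_j-\sum_i \mu^{(r)}_i v_i\big) \to \theta \in \R^d$, and $r\ell^{(r)}_j \to \ell_j \in (0,\infty)$ for $j \in J_f$.
\item[(2.d)] The following matrix is positive definite:
\[
\Gamma=\sum_{j \in K_e}\lambda_j^3\sigma_{e,j}^2 e_je_j^{\sf T}+\sum_{i \in J}\mu_i\big(\operatorname{diag}(p_i)-p_ip_i^{\sf T}+\mu_i^2\sigma_{s,i}^2v_iv_i^{\sf T}\big).
\]
\item[(2.e)] For each merge station $j$, the laws of $T_{s,j}$, of $T_{s,i}$ for $i \in A_j\setminus\{0\}$, and of $T_{e,j}$ if $0 \in A_j$, are atomless and spread out.
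\end{itemize}
By (2.c), no $A_j$ is empty. Since $v_1,\ldots,v_d$ form a basis, (2.d) and (2.e) hold whenever all the limiting laws have densities.

We now list the boundary terms. Their index $\alpha$ is either a station $i$ or a pair $(a,j)$ with $j \in J_f$ and $a \in A_j$. Define
\begin{align*}
Y_i(t)&=\mu^{(r)}_i\int_0^t 1(L_i(u)=0)\,du,\\
Y_{ij}(t)&=\mu^{(r)}_ip_{ij}\int_0^t 1(\mbox{server $i$ is blocked by $j$ at time $u$})\,du, & v_{ij}&=v_i/p_{ij},\\
Y_{0j}(t)&=\mbox{the number of customers lost at $j$ in $(0,t]$}, & v_{0j}&=-e_j.
\end{align*}
We call each arrival stream and each server a \emph{clock}. The $n$-th event of clock $c$ has a nominal displacement $\Delta_{c,n}$. It is $e_j$ for an arrival at $j$. For a service at $i$, it is $e_j-e_i$ if the destination is $j$, and $-e_i$ if the customer leaves. Let $m_c$ be $\lambda^{(r)}_je_j$ or $-\mu^{(r)}_iv_i$ accordingly. Let $\Xi_c(u)$ be the sum of the displacements in the first $u$ units of running time of $c$, minus $m_cu$, and let $\tau_c(t)$ be the running time of $c$ in $[0,t]$. A server runs unless it is idle or blocked. Hence,
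\begin{align}
\label{eq:flow}
L(t)=L(0)+\xi(t)+\sum_\alpha v_\alpha Y_\alpha(t),\qquad
\xi(t)=\sum_c\Xi_c(\tau_c(t))+r\theta^{(r)}t+O(1).
\end{align}
The term $O(1)$ is bounded by a constant. It accounts for the postponed moves of the customers who are blocked at time $0$ or at time $t$. Diffusion scaling is denoted by a hat, as in $\wh L^{(r)}(t)=rL(t/r^2)$.

\subsection{Framework for a merge queue}
\label{sec:merge}

A \emph{merge queue} describes one nearly full buffer when all other boundaries are far away. It has a server $s$, which never idles, and a finite set $A$ of sources, each of which is either blocking or lossy. Its state is $X=(D,B,R)$. Here $D \in \{0,1,\ldots\}$ is the number of vacant places, $B$ is the list of blocked sources, which is empty unless $D=0$, and $R_c$ is the remaining time of clock $c \in A\cup\{s\}$. A blocked source has $R_a=0$. All other remaining times are positive and decrease at unit speed. To \emph{restart} clock $c$ means to set $R_c$ equal to a new independent copy of a positive variable $T^{(r)}_c$. The period from a start to the next expiry is called a \emph{run}.

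When source $a$ expires and $D \ge 1$, $D$ decreases by one and $a$ restarts. When it expires and $D=0$, a lossy source records a loss and restarts, while a blocking source joins $B$. When the server expires, it restarts. In addition, $D$ increases by one if $B$ is empty, and otherwise one source is removed from $B$ and restarts. This source is chosen as in (B3), and ties are resolved as in (B4). Put $\gamma^{(r)}_c=1/\E[T^{(r)}_c]$. We assume:
\begin{itemize}
\item[(M1)] Each $T^{(r)}_c$ has uniformly integrable squares and converges in law to a variable $T_c$ whose law is atomless and spread out.
\item[(M2)] $\beta \equiv \gamma^{(r)}_s-\sum_{a \in A}\gamma^{(r)}_a=O(r)$.
\end{itemize}
The merge queue with the limiting variables $T_c$ is called the \emph{critical queue}. Its rates $\gamma_c$ satisfy $\gamma_s=\sum_a\gamma_a$, so the constant sequence formed by it also satisfies (M1) and (M2). We write $\E^{(r)}_x$ and $\E_x$ for expectations in the $r$-th and the critical queue with initial state $x$. The letters $C$ and $C_t$ denote constants which do not depend on small $r$ or on the initial state. Put $\X_K=\{x;\ D \le K,\ \|R\| \le K\}$.

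For a lossy source, let $U_a(t)$ be its number of losses in $(0,t]$. For a blocking source, let $U_a(t)$ be $\gamma^{(r)}_a$ times its blocked time in $[0,t]$. Let $U=\sum_aU_a$. As in the martingale decomposition of renewal processes in \cite{DaleMiya2019}, we correct $D$ by the remaining times:
\[
V=D+\rho,\qquad \rho=\sum_{a\in A}\gamma^{(r)}_aR_a-\gamma^{(r)}_sR_s.
\]
To a restart with sample $T$, we attach the centered variable $\zeta=\gamma^{(r)}_aT-1$ for source $a$, and $\zeta=1-\gamma^{(r)}_sT$ for the server. Let $M(t)$ be the sum of these variables over the restarts in $(0,t]$. Checking each type of transition, we find
\begin{align}
\label{eq:V}
V(t)&=V(0)+\beta t+M(t)+U(t),\\
\label{eq:D}
D(t)&=D(0)+\chi(t)+U(t),\qquad \chi(t)\equiv\beta t+M(t)-\rho(t)+\rho(0).
\end{align}
Since $D \ge 0$, and $U$ increases only at times $u$ with $D(u) \le 1$,
\begin{align}
\label{eq:Skorokhod}
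0 \le U(t)-\sup_{u \le t}\big(D(0)+\chi(u)\big)^- \le 1.
\end{align}

At any stage, let $T'_{c,1},T'_{c,2},\ldots$ be the unused samples of clock $c$, and let $n_c(y)$ be the least $n$ with $T'_{c,1}+\cdots+T'_{c,n}>y$. Within the next $y$ units of time, $c$ restarts at most $n_c(y)$ times. We have
\begin{align}
\label{eq:renewal}
\E[n_c(y)^2]+\E\Big[\Big(\sum_{n \le n_c(y)}T'_{c,n}\Big)^2\Big] \le C(1+y)^2.
\end{align}
Indeed, $\P(T^{(r)}_c>\delta) \ge \delta$ for some $\delta>0$ and all small $r$, which bounds the first term. The sum is at most $y$ plus its last term, and the second moment of that term is at most $\E[n_c(y)]\E[(T^{(r)}_c)^2]$ by Wald's identity.

\begin{lemma}
\label{lem:basic}
Assume (M1) and (M2).

(i) $\E^{(r)}_x\big[M(t)^2+\sup_{u \le t}\chi(u)^2+U(t)^2\big] \le C(1+t+\beta^2t^2+\|R(0)\|^2)$.

(ii) Let $X$ and $X'$ be copies of the critical queue which use the same sample sequences and start from states in $\X_K$, possibly depending on $t$. Put $\sigma^2=\sum_c\gamma_c^3\operatorname{Var}(T_c)>0$. As $t \to \infty$, each of $D(t)/\sqrt t$ and $U(t)/\sqrt t$ converges in law to the absolute value of an $N(0,\sigma^2)$ variable, $\E[U(t)]/\sqrt t \to \sigma\sqrt{2/\pi}$, and
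\[
\big(|D(t)-D'(t)|+\|R(t)\|+\|R'(t)\|\big)/\sqrt t \to 0 \quad\mbox{in probability}.
\]
\end{lemma}

\begin{proof}
The contribution of clock $c$ to $M$ on $[0,t]$ is a partial sum of its centered samples with at most $n_c(t)$ terms. Doob's inequality and Wald's identity give $\E[\sup_{u\le t}M(u)^2] \le C(1+t)$. Also, $\sup_{u \le t}R_c(u)^2 \le R_c(0)^2+\sum_{n \le n_c(t)}(T'_{c,n})^2$. Now (i) follows from \eqref{eq:Skorokhod}.

For (ii), the largest sample used by time $t$ is $o(\sqrt t)$ in probability, because second moments are finite. By (i), the blocked times are of order $\sqrt t$. So the number of restarts of $c$ by time $tu$, divided by $t$, converges to $\gamma_cu$ in probability, uniformly in $u \le 1$. By Donsker's theorem, $\chi(tu)$ then differs from $\sum_c\sum_{n \le \gamma_ctu}\zeta_{c,n}$ by $o(\sqrt t)$ in probability, uniformly in $u \le 1$. The latter process is the same for both copies. Divided by $\sqrt t$, it converges to a Brownian motion with variance $\sigma^2$. The claims follow from \eqref{eq:D}, \eqref{eq:Skorokhod} and the moment bound (i).
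\end{proof}

We next show that long runs contribute little to $U$. Let $U^K(t)$ be the part of $U(t)$ which is accumulated while $\|R\| \ge K$. For a loss, $R$ is evaluated just before that loss is executed.

\begin{lemma}
\label{lem:long}
Under (M1) and (M2), there are numbers $\varepsilon_K$, with $\varepsilon_K \to 0$ as $K \to \infty$, such that, for any initial states with $r\|R(0)\| \to 0$,
\[
\limsup_{r \downarrow 0}\, r\,\E^{(r)}[U^K(t/r^2)] \le C_t\,\varepsilon_K.
\]
\end{lemma}

\begin{proof}
Put $t'=t/r^2$. At each instant, we add the jumps in \eqref{eq:V} one at a time in the order of execution, a loss preceding its restart. For a restart, let $V_-$ be the value of $V$ just before its $\zeta$ is added. We first prove
\begin{align}
\label{eq:count}
\E^{(r)}\big[\mbox{number of restarts in $(0,t']$ with $|V_-| \le y$}\big] \le C_t(1+y)/r,\qquad y \ge 0.
\end{align}
Fix $v \in \R$ and sum the changes of $|V-v|$ over $(0,t']$. Apart from the $\zeta$'s, the total variation of $V$ is at most $|\beta|t'+U(t')$. Hence,
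\[
\sum_{\rm restarts}\big(|V_-+\zeta-v|-|V_--v|\big) \le |M(t')|+2|\beta|t'+2U(t').
\]
By Lemma~\ref{lem:basic}, the mean of the right-hand side is at most $C_t/r$. Each $\zeta$ is independent of the history before its restart. So, in taking means, we may replace each summand by $\psi_c(V_--v)$, where $\psi_c(z)=\E|z+\zeta_c|-|z|$. By Jensen's inequality, $\psi_c \ge 0$. Since $T_c$ is not constant, there is $\delta>0$ with $\E|\zeta_c| \ge 3\delta$ for all $c$ and small $r$. Then $\psi_c(z) \ge \delta$ for $|z| \le \delta$. Thus the mean number of restarts with $|V_--v| \le \delta$ is at most $C_t/r$, uniformly in $v$. This gives \eqref{eq:count}.

When $U^K$ increases, we charge the increment to the current run of a clock with the largest remaining time. The initial runs receive at most $U(\|R(0)\|)$, whose mean is $o(1/r)$ by Lemma~\ref{lem:basic}. Consider a run started by a restart with sample $T$. Using the samples which are unused after this restart, put
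\[
W=1+T+\sum_{c'}\sum_{n \le n_{c'}(T)}(1+T'_{c',n}).
\]
From just before the restart to the end of the run, both the increase of $U$ and the total variation of $V$ are at most $CW$. When this run is charged, we have $D=0$ and $K \le \|R\| \le T$, and therefore $|V| \le CT$. So its total charge is at most
\[
CW\,1(T \ge K)\,1(|V_-| \le CW).
\]
The pair $(T,W)$ is independent of the history before the restart, and its law depends only on the clock $c$ and on $r$. Summing over the restarts and using \eqref{eq:count}, we see that the runs of $c$ receive a mean total charge of at most $C_tr^{-1}\E[W^2;T \ge K]$. By \eqref{eq:renewal}, this is at most $C_tr^{-1}\E[(1+T^{(r)}_c)^2;T^{(r)}_c \ge K]$. Uniform integrability completes the proof.
\end{proof}

The last lemma on the merge queue says that its initial state is forgotten on the scale of $U$.

\begin{lemma}
\label{lem:memory}
Under (M1) and (M2), for each $K$, $x_0 \in \X_K$ and $a \in A$,
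\[
\lim_{h \to \infty}\frac1{\sqrt h}\limsup_{r \downarrow 0}\sup_{x \in \X_K}\big|\E^{(r)}_x[U_a(h)]-\E_{x_0}[U_a(h)]\big|=0.
\]
\end{lemma}

\begin{proof}
We start with the critical queue. Let $\omega(t)$ be the supremum, over two initial states in $\X_K$, of the total variation distance between the laws of $X(t)$. We show that $\omega(t) \to 0$. Fix $\delta \in (0,1)$, and run two copies with the same samples up to time $t$. By Lemma~\ref{lem:basic}(ii), with probability at least $1-C\delta-o(1)$ their states satisfy
\begin{align}
\label{eq:close}
\min(D,D') \ge \delta\sqrt t,\qquad |D-D'|+\|R\|+\|R'\|=o(\sqrt t).
\end{align}
We continue from such states for a further time $\delta^3t$. By \eqref{eq:D} and Lemma~\ref{lem:basic}(i), the probability that a copy reaches $D \le 1$ in this period is at most $C\delta+o(1)$. Up to this error, we may replace each copy by the free system, in which $D$ may be negative and the clocks are independent renewal processes.

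We use Prokhorov's theorem \cite{Prok1952}: standardized sums of i.i.d.\ variables with a spread out law and finite variance converge to the normal law in total variation. Let $S_n$ be a sum of $n$ samples of clock $c$, where $n=\lfloor\gamma_c\delta^3t/2\rfloor$. By this theorem and \eqref{eq:close}, the distance between the laws of $R_c+S_n$ and $R'_c+S_n$ tends to $0$ if $c$ is a source. For the server, the same holds for $R_s+S_n$ and $R'_s+S_{n+D-D'}$. We couple these expiry times, clock by clock, and use common samples after them. With probability tending to one, they agree and are less than $\delta^3t$. The two free systems then have the same state at time $\delta^3t$, because the extra $D-D'$ services cancel the initial difference. Hence $\limsup_t\omega((1+\delta^3)t) \le C\delta$, and so $\omega(t) \to 0$.

Now couple two copies maximally at a time $t_0$, and let them move together afterwards if they agree. The Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(i) give, for $h \ge t_0$ and $x \in \X_K$,
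\[
\big|\E_x[U_a(h)]-\E_{x_0}[U_a(h)]\big| \le C\sqrt{1+t_0+K^2}+C\sqrt{\omega(t_0)(1+h+K^2)}.
\]
So the left-hand side is $o(\sqrt h)$, uniformly on $\X_K$.

It remains to show that $\E^{(r)}_{x_r}[U_a(h)]-\E_{x_r}[U_a(h)] \to 0$ for fixed $h>K$ and any $x_r \in \X_K$. Passing to a subsequence, we may assume that $D$ and $B$ are constant, that the initial remaining times converge, and that the order in which the initial runs expire is constant. Realize the samples so that they converge almost surely. Consider the critical queue started from the limiting remaining times, with ties among the initial runs resolved in that order. Remaining times equal to $0$ expire at once. Almost surely, this queue has no other tie and no event at time $h$. Indeed, when a sample is drawn, the expiry times of all earlier runs are already determined, and the sample has an atomless law. By induction on the events, for small $r$ both the $r$-th queue and the critical queue started from $x_r$ execute the same events on $[0,h]$ as this queue, in the same order and at converging times. So their values of $U_a(h)$ have the same almost sure limit. Their means converge by Lemma~\ref{lem:basic}(i).
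\end{proof}

\subsection{Framework for reflecting processes}
\label{sec:reflecting}

Let $S=\{z \in \R^d_+;\ z_j \le \ell_j \mbox{ for } j \in J_f\}$. Its faces are indexed by $k=i^-$ for $i \in J$ and $k=j^+$ for $j \in J_f$. The distances to them are $g_{i^-}(z)=z_i$ and $g_{j^+}(z)=\ell_j-z_j$. The boundary term $\alpha$ belongs to the face $k(\alpha)$, where $k(i)=i^-$ and $k(a,j)=j^+$. A set of faces is called \emph{admissible} if it does not contain two opposite faces. Several vectors $v_\alpha$ may act on one face, so we need estimates which hold for any mixture of them. They all come from the following consequence of (2.a).

\begin{lemma}
\label{lem:vector}
For each nonempty admissible set $I$, there are $b_k>0$, $k \in I$, such that $\eta=\sum_{k \in I}b_k\nabla g_k$ satisfies $\langle\eta,v_\alpha\rangle \ge 1$ whenever $k(\alpha) \in I$.
\end{lemma}

\begin{proof}
Let $E=\{i;\ i^- \in I\}$ and $F=\{j;\ j^+ \in I\}$, which are disjoint. Let $p_*\in(0,1]$ be a lower bound for the positive entries of $P$. By (2.a), there are positive integers $n(j)$, $j \in J_f$, such that $n(i)<n(j)$ whenever $i,j\in J_f$ and $p_{ij}>0$. Let $P_E$ be the restriction of $P$ to $E\times E$, and put
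\[
\eta_j=-(2/p_*)^{n(j)} \ \ (j \in F),\qquad (\eta_i)_{i \in E}=\varepsilon\sum_{n \ge 0}P_E^n\mathbf 1,\qquad \eta_i=0 \ \mbox{ otherwise}.
\]
For $j \in F$, we have $\langle\eta,-e_j\rangle>0$. For $i \in E$, we have $\langle\eta,v_i\rangle \ge \eta_i-\sum_{l \in E}p_{il}\eta_l=\varepsilon$. If $i \notin E$, $j \in F$ and $p_{ij}>0$, then $|\eta_i| \le p_*|\eta_j|/2$, so
\[
\langle\eta,v_i\rangle \ge p_*|\eta_j|/2-\sum_{l \in E}\eta_l>0
\]
for small $\varepsilon>0$. A large multiple of $\eta$ has the required properties.
\end{proof}

The next lemma is a version, for several directions on a face, of the oscillation inequalities in \cite{BernElKh1991,DaiDai1999,Will1998}. We use their induction on the number of faces. Put $\Osc(x;[s,t])=\sup_{u,u' \in [s,t]}|x(u)-x(u')|$.

\begin{lemma}
\label{lem:oscillation}
Suppose that all $\ell_j \ge \ell_*>0$, and let $\delta>0$. Let $z=x+\sum_\alpha v_\alpha y_\alpha$ take values in $S$, where all functions are right continuous with left limits, $y_\alpha$ is nondecreasing, and $dy_\alpha$ is carried by $\{u;\ g_{k(\alpha)}(z(u)) \le \delta\}$. Suppose that the jumps of $z$ have size at most $\delta$, and put $y=\sum_\alpha y_\alpha$. There are $C_*,\varepsilon_*>0$, depending only on $\ell_*$ and the $v_\alpha$, such that
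\begin{align}
\label{eq:oscillation}
y(t)-y(s)+\Osc(z;[s,t]) \le C_*\varepsilon \qquad\mbox{if } \ \varepsilon \equiv \Osc(x;[s,t])+\delta \le \varepsilon_*.
\end{align}
\end{lemma}

\begin{proof}
Call a face active on an interval if one of its $y_\alpha$ increases there. We first show, by induction on $n$, that the bound in \eqref{eq:oscillation} holds with a constant $C_n$ and without restriction on $\varepsilon$ if the active faces on $(s,t]$ lie in an admissible set $I$ with $|I| \le n$. We can take $C_0=1$.

The claim for $n$ has the following consequence.
\begin{itemize}
\item[($*$)] Let $I'$ be admissible with $|I'| \le n$, and let $u \in [s,t]$. Suppose that each face outside $I'$ is either inactive on $(u,t]$ or at distance greater than $(C_n+2)\varepsilon$ from $z(u)$. Then only faces in $I'$ are active on $(u,t]$.
\end{itemize}
Otherwise, there is a first time $u' \in (u,t]$ at which one of these distances is at most $\delta$. Before $u'$, only faces in $I'$ are active. So that distance exceeds $2\varepsilon$ at $u'-$, and exceeds $\delta$ at $u'$, a contradiction.

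Let $|I|=n+1$. Let $u$ be the first time in $[s,t]$ at which $g_k(z(u)) \ge (C_n+3)\varepsilon$ for some $k \in I$, and let $u=t$ if there is none. By ($*$) with $I'=I\setminus\{k\}$, the induction hypothesis applies on $[u,t]$. If $u>s$, then $g_l(z(u)) \le (C_n+4)\varepsilon$ for all $l \in I$, and Lemma~\ref{lem:vector} gives
\[
y(u)-y(s) \le \langle\eta,z(u)-z(s)\rangle+|\eta|\varepsilon \le \Big((C_n+4)\sum_{l \in I}b_l+|\eta|\Big)\varepsilon.
\]
Since $\Osc(z;[s,t]) \le \varepsilon+\max_\alpha|v_\alpha|(y(t)-y(s))$, the induction is complete.

In general, the faces at distance less than $\ell_*/2$ from $z(s)$ form an admissible set. If $(C_d+2)\varepsilon<\ell_*/2$, then no other face is active, by ($*$). This proves \eqref{eq:oscillation}.
\end{proof}

We also need the boundary property of Reiman and Williams \cite{ReimWill1988} in this setting. We prove it by showing that a local time vanishes, as is done for triple collisions of Brownian particles in \cite{Ichi2011}.

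\begin{lemma}
\label{lem:corner}
Let $Z=Z(0)+\xi+\sum_\alpha v_\alpha Y_\alpha$ be a continuous adapted process in $S$. Suppose that $\xi$ is a Brownian motion for the filtration, with drift $\theta$ and positive definite covariance $\Gamma$, and that $Y_\alpha$ is continuous, adapted, nondecreasing and increases only when $g_{k(\alpha)}(Z)=0$. Then, almost surely, no $dY_\alpha$ charges the set of times at which $Z$ lies on two or more faces.
\end{lemma}

\begin{proof}
Let $I$ be admissible with $|I| \ge 2$, and let $G=(g_k(Z))_{k \in I}$. Its martingale part is a nondegenerate Brownian motion. The function $f(z)=(|z|^2+\varepsilon^2)^{1/2}$ on $\R^I$ is convex, its gradient is bounded by $1$, and its Hessian has the eigenvalue $1/f(z)$. In It\^o's formula for $f(G(t))$, the second order term is therefore at least a positive constant times $\int_0^tdu/f(G(u))$. All the other terms are bounded in probability as $\varepsilon \downarrow 0$. By monotone convergence,
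\begin{align}
\label{eq:inverse}
\int_0^t\frac{du}{|G(u)|}<\infty \qquad\mbox{almost surely}.
\end{align}
Let $H=\sum_{k \in I}b_kg_k(Z)$, with $b_k$ from Lemma~\ref{lem:vector}. Then $H \ge |G|\min_kb_k$. By \eqref{eq:inverse}, the time spent in $\{H<\varepsilon\}$ during $[0,t]$ is $o(\varepsilon)$. So the local time of $H$ at $0$ vanishes, and Tanaka's formula for $H=H^+$ gives $\int_0^t1(H=0)\,dH=0$ for all $t$ (see \cite[Chapter VI]{RevuYor1999}). Since $\{H=0\}$ has Lebesgue measure zero, $\xi$ does not contribute to this integral. Hence the signed measure $1(H=0)\sum_\alpha\langle\eta,v_\alpha\rangle\,dY_\alpha$ is zero. Restrict it to the times at which the set of faces containing $Z$ is exactly $I$. Only terms with $k(\alpha) \in I$ remain, and their coefficients are at least $1$. So all of them vanish.
\end{proof}

\begin{definition}
For vectors $q_k \in \R^d$, an SRBM with data $(S,\theta,\Gamma,\{q_k\})$ is a continuous adapted process $Z=Z(0)+\xi+\sum_kq_k\Lambda_k$ in $S$. Here $\xi$ is a Brownian motion for the filtration with $\xi(0)=0$, drift $\theta$ and covariance $\Gamma$. Each $\Lambda_k$ is continuous, adapted and nondecreasing, starts from $0$, and increases only when $g_k(Z)=0$.
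\end{definition}

\begin{lemma}
\label{lem:SRBM}
Assume (2.a) and (2.d), and let each $q_k$ be a convex combination of the $v_\alpha$ with $k(\alpha)=k$.

(i) For each initial distribution, the SRBM exists, and the law of $(Z,\Lambda)$ is unique.

(ii) If $J_f=J$, it has a unique stationary distribution $\pi$. The boundary measures $\nu_k(\cdot)=\E_\pi\int_0^11(Z(u) \in \cdot)\,d\Lambda_k(u)$ are finite and nonzero, $\nu_k$ does not charge the other faces, and the following BAR holds:
\begin{align}
\label{eq:BAR}
\int_S\Big(\langle\theta,\nabla f\rangle+\frac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_jf\Big)d\pi+\sum_k\int_S\langle q_k,\nabla f\rangle\,d\nu_k=0,\qquad f \in C^2(\R^d).
\end{align}
\end{lemma}

\begin{proof}
We use Proposition 1.1 and Theorem 1.3 of \cite{DaiWill1995}. They concern a simple convex polyhedron, such as $S$, and a positive definite $\Gamma$. Suppose that, for each set $I$ of faces with a common point, some positive combination of their inward normals has a positive inner product with every $q_k$, $k \in I$. Then the SRBM exists, $(Z,\Lambda)$ is unique in law, and $Z$ is a Feller process. The hypothesis holds by Lemma~\ref{lem:vector}, which proves (i).

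If $J_f=J$, then $S$ is compact, so a stationary distribution exists. By the occupation time formula, every stationary distribution is carried by the interior of $S$. From an interior point, the transition kernel dominates that of the Brownian motion killed at the boundary, which has a positive density. So no two stationary distributions are mutually singular. If there were two different ones, the positive and negative parts of their difference would be mutually singular invariant measures. This proves uniqueness.

By Lemma~\ref{lem:oscillation}, $\Lambda_k(1)$ is at most a constant times the number of intervals, with a small fixed oscillation of $\xi$, which are needed to cover $[0,1]$. So $\nu_k$ is finite. From an interior point, $Z(0)+\xi$ has a positive probability of crossing the hyperplane of face $k$ before time $1$ while avoiding the hyperplanes of all other faces. This forces $\Lambda_k(1)>0$, so $\nu_k \ne 0$. The remaining claims follow from Lemma~\ref{lem:corner} and It\^o's formula.
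\end{proof}

\section{Main results}
\label{sec:main}

We answer (Q1) first for the merge queue, and then for the network.

\begin{theorem}
\label{thr:share}
Assume (M1) and (M2). In the critical queue, the limits
\begin{align}
\label{eq:w}
w_a=\lim_{t \to \infty}\frac{\E_x[U_a(t)]}{\E_x[U(t)]},\qquad a \in A,
\end{align}
exist and do not depend on $x$. For the $r$-th queues with any initial states such that $r\|R(0)\| \to 0$,
\begin{align}
\label{eq:share}
\lim_{r \downarrow 0}\,r\,\E^{(r)}\big|U_a(t/r^2)-w_aU(t/r^2)\big|=0,\qquad a \in A,\ t \ge 0.
\end{align}
\end{theorem}

\begin{remark}
We call the probability vector $(w_a)$ the \emph{shares} of the sources. By Lemma~\ref{lem:basic}, the growth of the total $U$ depends only on two moments. We will see in Section~\ref{sec:application} that this is false for the shares.
\end{remark}

\begin{proof}
Fix a state $x_0$, a number $K \ge |A|$ with $x_0 \in \X_K$, and $\varepsilon \in (0,1/2)$. For $h>0$, put $\bar u=\E_{x_0}[U(h)]$ and $w_a(h)=\E_{x_0}[U_a(h)]/\bar u$. Let $G=U_a-w_a(h)U$, so that $|dG| \le dU$. By Lemma~\ref{lem:basic}(ii), $\bar u$ is of exact order $\sqrt h$. So Lemma~\ref{lem:memory} shows that, for each sufficiently large $h$ and then all small $r$,
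\begin{align}
\label{eq:block}
\E^{(r)}_x[U(h)] \ge \bar u/2,\qquad \big|\E^{(r)}_x[G(h)]\big| \le \varepsilon\bar u,\qquad x \in \X_K.
\end{align}

Let $t_1$ be the first time at which $X \in \X_K$, and let $t_{n+1}$ be the first such time in $[t_n+h,\infty)$. We call $(t_n,t_n+h]$ the $n$-th period, and denote the increments of $G$ and $U$ over it by $G_n$ and $U_n$. Put $t'=t/r^2$, and let $N$ be the number of $n$ with $t_n \le t'$. By the strong Markov property, \eqref{eq:block} and Lemma~\ref{lem:basic}(i),
\[
\tfrac12\bar u\,\E^{(r)}[N] \le \E^{(r)}[U(t'+h)] \le C_t/r
\]
for small $r$, where $C_t$ does not depend on $K$, $\varepsilon$ or $h$. Given the past at $t_n$, the mean of $G_n$ is at most $\varepsilon\bar u$ in absolute value, and the second moments of $G_n$ and $U_n$ are bounded by a constant depending only on $K$ and $h$. The centered $G_n$ are martingale differences. Hence, for fixed $K$ and $h$,
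\[
\E^{(r)}\Big|\sum_{n \le N}G_n\Big| \le 2\varepsilon C_t/r+O(r^{-1/2}).
\]
The part of the last period beyond $t'$ contributes at most $(\sum_{n \le N}U_n^2)^{1/2}$, whose mean is also $O(r^{-1/2})$.

Every increment of $U$ outside the periods belongs to $U^K$. For blocked time this is clear, because $D=0$ and $X \notin \X_K$. For a loss at time $u$, we have $D(u-) \le |A| \le K$, while $X \notin \X_K$ just before $u$. So some clock has a remaining time of at least $K$ throughout the instant $u$. Lemma~\ref{lem:long} now gives
\begin{align}
\label{eq:almost}
\limsup_{r \downarrow 0}\,r\,\E^{(r)}\big|U_a(t/r^2)-w_a(h)U(t/r^2)\big| \le C_t(\varepsilon+\varepsilon_K)
\end{align}
for all sufficiently large $h$.

Apply \eqref{eq:almost} with $t=1$ to the critical queue started from $x_0$, along an arbitrary sequence $r\downarrow0$. By Lemma~\ref{lem:basic}(ii),
\[
\limsup_{h' \to \infty}|w_a(h')-w_a(h)| \le C(\varepsilon+\varepsilon_K).
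\]
The right-hand side can be made arbitrarily small, so $w_a(h')$ converges to some $w_a$. Letting $h \to \infty$ in \eqref{eq:almost}, and then $\varepsilon \downarrow 0$ and $K \to \infty$, we obtain \eqref{eq:share}. Finally, \eqref{eq:share} for the critical queue started from $x$ gives \eqref{eq:w} for every $x$.
\end{proof}

We attach a merge queue to each merge station $j$ of the network. Its server has the service times $T^{(r)}_{s,j}$, and its set of sources is $A_j$. The source $0$ is lossy and has the samples $T^{(r)}_{e,j}$. A source $i \in J$ is blocking. Its sample is the work done by server $i$ up to and including the next customer for $j$, namely, a sum of copies of $T^{(r)}_{s,i}$ whose number is geometric with mean $1/p_{ij}$. Its rate is $\mu^{(r)}_ip_{ij}$. The rules (B3) and (B4) are inherited from the network.

These geometric sums converge in law together with their second moments, and their limits are atomless and spread out. So (2.b), (2.c) and (2.e) imply (M1) and (M2). Let $w_{aj}$, $a \in A_j$, be the shares \eqref{eq:w} of this queue. We put $w_{aj}=1$ if $A_j=\{a\}$, and $w_\alpha=1$ for the idle terms $\alpha=i$. Define
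\begin{align}
\label{eq:q}
q_{i^-}=v_i \quad (i \in J),\qquad q_{j^+}=\sum_{a \in A_j}w_{aj}v_{aj} \quad (j \in J_f).
\end{align}

\begin{theorem}
\label{thr:process}
Assume (2.a)--(2.e). Suppose that $rL^{(r)}(0)$ converges in law and that $r\|R^{(r)}(0)\| \to 0$ in probability. Then
\[
\big(\wh L^{(r)},(\wh Y^{(r)}_\alpha)_\alpha\big) \ \Longrightarrow\ \big(Z,(w_\alpha\Lambda_{k(\alpha)})_\alpha\big)
\]
in the Skorokhod topology, where $(Z,\Lambda)$ is the SRBM with data $(S,\theta,\Gamma,\{q_k\})$ given by \eqref{eq:q}, started from the limit law of $rL^{(r)}(0)$.
\end{theorem}

\begin{remark}
For $J_f=\emptyset$, this is the queue length limit of \cite{Reim1984}. If there is no merge station, then (2.e) is void and the limit depends only on the routing and two moments.
\end{remark}

\begin{proof}
\emph{Step 1: tightness.} By (2.b), the largest sample drawn by time $t/r^2$ is $o(1/r)$ in probability. By the functional central limit theorem for renewal reward processes, the $\wh\Xi_c$ converge jointly to independent driftless Brownian motions, whose covariance matrices add up to $\Gamma$. The time changes $\bar\tau_c(t)=r^2\tau_c(t/r^2)$ are $1$-Lipschitz. So, by \eqref{eq:flow}, $\wh\xi$ is tight with continuous limits.

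The jumps of $L$ are bounded by a constant. At most one customer leaves a station at any instant, so $L_j(t) \ge \ell^{(r)}_j-1$ when $Y_{aj}$ increases at $t$. Thus Lemma~\ref{lem:oscillation} applies to the scaled form of \eqref{eq:flow}, with sides $r\ell^{(r)}_j$ and $\delta=Cr$. It follows that $(\wh L,\wh\xi,\wh Y)$ is tight with continuous limits. Let $(Z,\xi^*,Y^*)$ be a limit along a subsequence. Then $Z=Z(0)+\xi^*+\sum_\alpha v_\alpha Y^*_\alpha$ lies in $S$, and $Y^*_\alpha$ is constant on each interval on which $g_{k(\alpha)}(Z)>0$.

\emph{Step 2: the Brownian part.} Since $\wh Y$ is tight, $\bar\tau_c(t) \to t$ in probability, uniformly on compact sets. Fix $s \ge 0$. Let $\Xi'_c$ be the centered renewal reward processes built from the samples which are unused at time $s/r^2$. They are independent of the past. The remaining times at $s/r^2$ are $o(1/r)$ in probability. Hence
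\[
\wh\xi(s+t)-\wh\xi(s)-\theta t-\sum_c\wh\Xi'_c(t) \to 0
\]
in probability, uniformly on compact sets. So $\xi^*(s+\cdot)-\xi^*(s)$ is a Brownian motion with drift $\theta$ and covariance $\Gamma$, independent of $(Z,\xi^*,Y^*)$ on $[0,s]$. Therefore Lemma~\ref{lem:corner} applies with the filtration generated by $(Z,\xi^*,Y^*)$.

\emph{Step 3: the directions.} Put $\Lambda_k=\sum_{k(\alpha)=k}Y^*_\alpha$. Fix a merge station $j$ and rational numbers $0\le s<t$. Suppose that, at time $s/r^2$, no station is empty and no station other than $j$ is full. At that time, start the merge queue of $j$ with the current number of vacant places and the current list of $j$, and drive it by the samples of the network. The initial remaining time of an unblocked source $i$ is the work which server $i$ has to do to complete its next customer for $j$. All initial remaining times are $o(1/r)$ in probability, and they are independent of the later samples of the merge queue. Conditioning on the initial state, we can apply Theorem~\ref{thr:share}, with convergence in probability.

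Fix $\varepsilon>0$, and consider the event that $g_k(\wh L)>\varepsilon$ on $[s,t]$ for all $k \ne j^+$. On this event and for small $r$, no server idles and no station other than $j$ is full, even in an intermediate state. Station $j$ and its sources then move exactly as the merge queue does, and the increments of $Y_{aj}$ are those of $U_a$. So the probability that this event occurs and that
\[
\Big|\wh Y_{aj}(t)-\wh Y_{aj}(s)-w_{aj}\sum_{a' \in A_j}\big(\wh Y_{a'j}(t)-\wh Y_{a'j}(s)\big)\Big|>\varepsilon
\]
tends to $0$. Pass to the limit and let $\varepsilon \downarrow 0$. Almost surely, $Y^*_{aj}$ and $w_{aj}\Lambda_{j^+}$ have the same increment over every rational interval on which $Z$ avoids all the faces other than $j^+$. Thus $dY^*_{aj}=w_{aj}\,d\Lambda_{j^+}$ on the open set of times at which $Z$ avoids those faces. Both measures are carried by the times at which $Z$ is on the face $j^+$, so by Lemma~\ref{lem:corner} they vanish outside this open set.

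Hence $Y^*_\alpha=w_\alpha\Lambda_{k(\alpha)}$ for all $\alpha$, this being trivial for a face with only one boundary term. So $(Z,\Lambda)$ is an SRBM with the vectors \eqref{eq:q}. Its law is unique by Lemma~\ref{lem:SRBM}, which completes the proof.
\end{proof}

We turn to the stationary networks. As in \cite{Miya2023}, we assume that a stationary distribution exists for each $r$. It need not be unique.

\begin{theorem}
\label{thr:stationary}
Assume (2.a)--(2.e) and $J_f=J$, and let each network be stationary. Let $\pi$ and $\nu_k$ be the stationary distribution and the boundary measures of the SRBM in Theorem~\ref{thr:process}. Then the law of $rL^{(r)}(0)$ converges weakly to $\pi$, and, for every $\alpha$ and every continuous $f$ on $\R^d$,
\begin{align}
\label{eq:Palm}
\lim_{r \downarrow 0}\frac1r\,\E\int_0^1f(rL^{(r)}(u))\,dY^{(r)}_\alpha(u)=w_\alpha\int_Sf\,d\nu_{k(\alpha)}.
\end{align}
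In particular, if $\P_{e,j}$ is the Palm distribution of the exogenous arrivals at $j \in K_e$, then
\begin{align*}
\P(L^{(r)}_i(0)=0)&=\frac{\nu_{i^-}(S)}{\mu_i}\,r+o(r),\\
\P(\mbox{server $i$ is blocked by $j$})&=\frac{w_{ij}\,\nu_{j^+}(S)}{\mu_ip_{ij}}\,r+o(r),\qquad p_{ij}>0,\\
\P_{e,j}(\mbox{the arriving customer is lost})&=\frac{w_{0j}\,\nu_{j^+}(S)}{\lambda_j}\,r+o(r).
\end{align*}
\end{theorem}

\begin{remark}
If $w_\alpha>0$, then \eqref{eq:Palm} shows that the law of $rL^{(r)}$ under the Palm distribution of the random measure $dY^{(r)}_\alpha$ converges to $\nu_{k(\alpha)}/\nu_{k(\alpha)}(S)$. Thus all such sources of a station see the same scaled network when they are stopped, and only their intensities differ. For $d=1$, we recover the limits in Theorem 4.1 of \cite{Miya2023}. We do not treat stationary distributions when some buffers are infinite.
\end{remark}

\begin{proof}
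For a clock $c$ with samples $T_{c,n}$, the time in $[0,t]$ with $R_c>y$ is at most $\min(R_c(0),t)+\sum_{n \le n_c(t)}(T_{c,n}-y)^+$, where $n_c$ is defined as before \eqref{eq:renewal}. Take means, divide by $t$ and let $t \to \infty$. Stationarity gives $\P(R_c(0)>y) \le \E[(T_{c,1}-y)^+]/\E[T_{c,1}]$. So $\E\|R^{(r)}(0)\|$ is bounded in $r$. The variables $rL^{(r)}(0)$ are bounded. By Theorem~\ref{thr:process}, each of their subsequential limits is a stationary distribution of the SRBM, and therefore equals $\pi$.

By stationarity, the expression under the limit in \eqref{eq:Palm} equals $\E\int_0^1f(\wh L)\,d\wh Y_\alpha$. By Theorem~\ref{thr:process}, this integral converges in law to $w_\alpha\int_0^1f(Z)\,d\Lambda_{k(\alpha)}$. It remains to show that $\wh Y_\alpha(1)$ is uniformly integrable.

Fix a small $\varepsilon>0$. Let $\mathcal N_c$ be the least number of intervals $[u,u')$ in a partition of $[0,2)$ such that $\wh\Xi_c$ oscillates by at most $\varepsilon$ on each of them. Pull these partitions back by the continuous nondecreasing maps $\bar\tau_c$, and refine them by a fixed grid to control the drift. This divides $[0,1]$ into at most $C+\sum_c\mathcal N_c$ intervals, on whose closures $\wh\xi$ oscillates by at most $(2d+1)\varepsilon+O(r)$. If $\varepsilon$ and $r$ are small enough, Lemma~\ref{lem:oscillation} gives $\wh Y_\alpha(1) \le C(1+\sum_c\mathcal N_c)$.

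To bound $\mathcal N_c$, cut the samples after the initial run into successive groups. A group ends as soon as the sum of $r(\Delta_{c,n}-m_cT_{c,n})$ over it exceeds $\varepsilon/4$ in norm. The groups are i.i.d. By the functional central limit theorem, there is $t_0>0$ such that, for small $r$, a group lasts longer than $t_0/r^2$ with probability at least $1/2$. So the number $N_c$ of groups which start before $2/r^2$ has a bounded second moment. On a group without its last run, $\wh\Xi_c$ oscillates by at most $\varepsilon$ for small $r$. On a run of length $T$ it is linear, and $1+CrT$ intervals suffice. Therefore
\[
\mathcal N_c \le C\Big(1+N_c+rR_c(0)+\sum_{n \le n_c(2/r^2)}rT_{c,n}1(rT_{c,n}>1)\Big).
\]
By Wald's identity, the last sum has mean at most $C\E[T_{c,1}^2;T_{c,1}>1/r]$, which tends to $0$ by (2.b). So does $r\E[R_c(0)]$. Hence $\mathcal N_c$ is uniformly integrable, and \eqref{eq:Palm} follows. The last three formulas are the case $f=1$.
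\end{proof}

\section{Applications to queueing models}
\label{sec:application}

In this section, we compute the shares in some cases and answer (Q2).

\subsection{Merge station with Poisson sources}

Consider a critical queue whose sources have exponential samples. This occurs at a merge station if, in the limit, its exogenous arrivals are Poisson and its upstream service times are exponential. Its own service time $T=T_s$ is general.

We use row vectors and matrices indexed by the finitely many lists $B$. Let $\mathbf e$ be the unit row vector of the empty list. Let $Q$ be the generator which appends each blocking source $a \notin B$ to $B$ at rate $\gamma_a$. Let $H$ be the $0$--$1$ matrix which sends a nonempty list to the list left after one release, and whose row for the empty list is zero. Put
\[
\Phi_0=\E[e^{QT}],\qquad \Phi_1=\E\int_0^Te^{Qu}du,\qquad \Phi_2=\E\int_0^T(T-u)e^{Qu}du.
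\]
The substochastic matrix $\Phi_0H$ has spectral radius less than $1$, because with positive probability no source is appended during $|A|+1$ services. So we can define
\begin{align}
\label{eq:pm}
\mathbf p=\gamma_s\mathbf e\,\Phi_1H\sum_{n\ge0}(\Phi_0H)^n,\qquad \mathbf m=\mathbf p\,\Phi_1+\gamma_s\mathbf e\,\Phi_2.
\end{align}

\begin{theorem}
\label{thr:Poisson}
Assume (M1) and (M2), and let $T_a$ be exponential for all $a \in A$. Then $w_a=u_a/\sum_{a'}u_{a'}$, where
\[
u_a=\gamma_a\sum_{B \ni a}\mathbf m(B) \ \mbox{ for a blocking source},\qquad u_a=\gamma_a\sum_B\mathbf m(B) \ \mbox{ for a lossy source}.
\]
\end{theorem}

\begin{proof}
Observed just after service completions, the critical queue is a Markov chain. Its states are the levels $D=n \ge 1$ and the lists $B$ with $D=0$. By Lemma~\ref{lem:basic}, $U(t) \to \infty$ almost surely. So infinitely many services end at level $1$ or at a list. Level $1$ can be reached from each list, and is therefore recurrent.

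We claim that the measure with mass $1$ at each level and mass $\mathbf p(B)$ at each list is invariant. Until the buffer fills, the arrivals are Poisson with rate $\sum_a\gamma_a=\gamma_s$. Level $n \ge 2$ is entered from level $n-1+l$ when there are $l$ arrivals in a service, so it receives mass $1$. From level $n$, the buffer fills at the $n$-th Poisson point, and the densities of these points add up to $\gamma_s$. Hence the mass of the services which find $D=0$ at their end, classified by the list before the release, is
\[
\mathbf p\,\Phi_0+\gamma_s\mathbf e\,\Phi_1.
\]
Multiplied by $H$, this vector equals $\mathbf p$, so the lists receive the correct mass. Its total mass exceeds that of $\mathbf p$ by $\gamma_s\E[T]=1$, and this excess is exactly what enters level $1$. The claim is proved.

This measure is carried by the recurrent class of level $1$. So it gives the mean numbers of visits in a cycle between two visits to that level. By the same calculation, $\mathbf m(B)$ is the mean time in a cycle with $D=0$ and list $B$. Thus $u_a$ is the mean increment of $U_a$ in a cycle, and the law of large numbers gives $U_a(t)/U(t) \to u_a/\sum_{a'}u_{a'}$ almost surely. By \eqref{eq:share} and Lemma~\ref{lem:basic}(ii), this ratio also converges to $w_a$ in probability.
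\end{proof}

\subsection{Two-station network whose limit is not determined by moments}
\label{sec:two}

Fix $b \in (0,1)$. Station $1$ has Poisson arrivals and exponential services, both with rate $b$, and sends all its customers to station $2$. Station $2$ also has Poisson arrivals with rate $1-b$, and its customers leave after service. Its service time $T$ has a density, mean $1$ and finite variance. The capacities are $\lceil\ell_1/r\rceil$ and $\lceil\ell_2/r\rceil$. This network regenerates when it empties, with a finite mean cycle length, so it has a stationary distribution. Conditions (2.a)--(2.e) hold with
\[
\theta=0,\qquad \Gamma=\begin{pmatrix}2b&-b\\-b&\E[T^2]\end{pmatrix},
\]
and the reflection vectors are
\[
q_{1^-}=(1,-1),\qquad q_{2^-}=(0,1),\qquad q_{1^+}=(-1,0),\qquad q_{2^+}=(w_{12},-1).
\]

\begin{theorem}
\label{thr:moments}
For this network, put $\phi=\E[e^{-bT}]$. Then
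\begin{align}
\label{eq:w12}
w_{12}=b-\frac{2(1-b)}{b\,\E[T^2]}\Big(1-\frac{1-b}{\phi}\Big).
\end{align}
Two laws of $T$ with the same first two moments give the same limiting stationary distribution $\pi$ if and only if they give the same $\phi$. There are two laws with all moments finite and equal which give different $\pi$ for all $b \in (0,1)$ outside a countable set.
\end{theorem}

\begin{remark}
For exponential $T$, \eqref{eq:w12} gives $w_{12}=b^2$. So the shares are not proportional to the rates of the sources even in the Markovian case.
\end{remark}

\begin{proof}
The lists are $\emptyset$ and $(1)$. The empty list stays empty for a time $u$ with probability $e^{-bu}$, and only the empty list can remain after a release. So $\mathbf p=(p,0)$, where
\[
p=p(1-\phi)+1-\frac{1-\phi}b,\qquad\mbox{that is,}\qquad p=\frac1b\Big(1-\frac{1-b}\phi\Big).
\]
From \eqref{eq:pm}, the total mass of $\mathbf m$ is $p+\E[T^2]/2$, and $b\,\mathbf m(\emptyset)=p(1-\phi)+1-(1-\phi)/b=p$. Hence
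\[
u_0=(1-b)\big(p+\E[T^2]/2\big),\qquad u_1=b\big(p+\E[T^2]/2\big)-p,\qquad u_0+u_1=\E[T^2]/2.
\]
This proves \eqref{eq:w12}. For fixed $\E[T^2]$, the share $w_{12}$ is strictly decreasing in $\phi$.

Consider two laws with the same first two moments, and mark the quantities of the second by primes. If $\phi=\phi'$, the two SRBMs have the same data. Conversely, suppose that $\pi=\pi'$. In \eqref{eq:BAR}, take $f=g_k\psi$, where $\psi$ is smooth and vanishes near the faces other than $k$. On face $k$, we have $\langle q_k,\nabla f\rangle=\langle q'_k,\nabla f\rangle=\psi$. So $\int\psi\,d\nu_k=\int\psi\,d\nu'_k$. The corners carry no mass, so $\nu_k=\nu'_k$ for all $k$. Now $f(z)=z_1$ gives $(w_{12}-w'_{12})\nu_{2^+}(S)=0$. Since $\nu_{2^+}(S)>0$, we get $w_{12}=w'_{12}$, and so $\phi=\phi'$.

Finally, let $f_0$ be the standard lognormal density. The different densities $f_0(x)$ and $f_0(x)(1+\sin(2\pi\log x))$ have the same moments of all integer orders \cite{Heyd1963}. Rescale both to have mean $1$. Their Laplace transforms are different analytic functions on $(0,\infty)$, so they agree at no more than countably many $b$.
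\end{proof}

\subsection{Network with simultaneous events}

For the generalized Jackson network with infinite buffers, the order of simultaneous events is immaterial \cite[Section 4.1]{Miya2023}. With finite buffers, it can survive the heavy traffic scaling.

Take the network of Section~\ref{sec:two}, but replace each of its three exponential distributions by the geometric distribution on $\{1,2,\ldots\}$ with the same mean, and let $T=1$. The network starts empty with new inter-arrival times, so all events occur at integer times. Conditions (2.a)--(2.d) hold, while (2.e) fails. At each instant, the service completion at station $2$ is executed first.

\begin{theorem}
\label{thr:ties}
For this lattice network, $\wh L^{(r)}$ converges in law to an SRBM. If a completion at station $1$ is executed before an exogenous arrival at station $2$, then $q_{2^+}=(0,-1)$. Under the opposite order, $q_{2^+}=(b,-1)$. All other data of the two limits are the same.
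\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thr:process}, condition (2.e) is used only to obtain the proportionality in Step 3. We verify this proportionality directly. Note that a full station $2$ completes a service at the next integer time.

Under the first order, a customer from station $1$ always finds a place. So $Y_{12}=0$, and the shares are $w_{12}=0$ and $w_{02}=1$.

Under the second order, let $N(n)$ be the number of blockings of server $1$ up to time $n$. Each lasts one unit of time, so $Y_{12}(n+1)=bN(n)$. An exogenous arrival at station $2$ at time $n+1$ is lost if and only if server $1$ was blocked at time $n$, because the released customer then takes the vacant place. Such an arrival occurs with probability $1-b$, independently of the past. So $Y_{02}(n+1)-(1-b)N(n)$ is a martingale whose predictable quadratic variation is at most $N(n)$. By Step 1, $N(\lfloor t/r^2\rfloor)$ is of order $1/r$ in probability. Hence this martingale is of order $r^{-1/2}$ up to time $t/r^2$, and it vanishes under diffusion scaling. The shares are therefore $w_{12}=b$ and $w_{02}=1-b$.
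\end{proof}

\end{document}
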